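# Relativity Limits In-Context Learning and Induces Attention Sinks in Transformer Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

LayerNorm and the causal mask give a Transformer decoder a recency bias that is not relative: it changes with absolute position. Earlier work proposed modifying the mask to remove this unevenness. We determine what removing it costs and how it can be done. For any decoder, with any weights and positional encoding, the factor by which a longer context reduces the average error in inferring a latent variable is at most four times the unevenness of its similarity scores. In the long run the factor is at most twice the unevenness, and both constants are optimal. We then solve the mask problem for the parameter-free decoder with anisotropic embeddings. Without an attention sink, relative scores force the decoder to be the identity. With the first token as the only sink, they force the exponential weights of ALiBi. We construct masks of this form that keep every layer relative and attain the long-run bound.

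## 1 Introduction

A common route to length generalization is to make attention depend only on the distance between query and key, a property called relativity (Shaw et al., 2018; Press et al., 2022; Su et al., 2024). The causal mask works against it, because the mask reveals absolute position (Haviv et al., 2022; Chi et al., 2023), even in models with RoPE (Ruscio et al., 2026). Methods that do extrapolate, such as ALiBi and windows with attention sinks, often gain little from the extra context (Press et al., 2022; Xiao et al., 2024).

Kim et al. (2025) show that LayerNorm turns causal averaging into a recency bias, which explains an observation of Zuo et al. (2025). They point out that this bias is not relative and suggest correcting it through the mask. Related analyses describe the bias that a given mask produces (Wu et al., 2025; Herasimchyk et al., 2026; Dawes et al., 2026). The closest construction is that of He et al. (2023), who shape attention to preserve signal propagation. Their masks give exponentially decaying similarities for isotropic inputs, or constant similarities with no recency. These works leave open whether relativity and recency can coexist for anisotropic inputs, which masks achieve this, and what the decoder loses.

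We answer these three questions. First, we prove a sharp inequality between unevenness and in-context learning, understood as inference of a latent variable (Xie et al., 2022). It holds at finite width, with feed-forward networks, multiple heads and arbitrary weights. Second, in the model of Kim et al., we derive both attention sinks and ALiBi from relativity. This reason for sinks differs from the over-mixing explanation of Barbero et al. (2025). Third, we construct an optimal relative decoder at every depth and show that its output is unique when relativity is required at all positions.

## 2 Theoretical Analysis

### 2.1 Preliminaries

A decoder layer computes
$$Y=\mathrm{LayerNorm}(X),\qquad S=YW_Q(YW_K)^\top/\sqrt d,\qquad A=\mathrm{Softmax}(S+B).$$
A *mask* is any matrix $B$ with $B_{ij}=-\infty$ for $j>i$ and a finite entry in each row. The ordinary causal mask is zero for $j\le i$.

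Let the tokens $x_1,x_2,\dots$ and a latent vector $v$ have any joint distribution. For random vectors, write $\langle f,g\rangle=\mathbb E[f^\top g]$ and $\|f\|^2=\langle f,f\rangle$. We scale $v$ so that $\|v\|=1$.

A *causal representation* is a sequence $y_i$ with $\|y_i\|=1$ in which $y_i$ is a function of $x_{\le i}$. The main example is $y_i=Y_i/\sqrt d$ in any layer of any decoder. In that case
$$C_{ij}=\langle y_i,y_j\rangle$$
is the expectation of the score studied by Kim et al., where $W_Q=W_K=\mathbb I$, divided by $\sqrt d$. Any projection $Y_iW$, rescaled to unit norm, is another example.

**Definition 1.** The scores are *relative* on an interval of positions if $C_{ij}$ depends only on $i-j$ there. Their *unevenness* on the interval is the least $\Lambda\in[1,\infty]$ such that
$$1-C_{j+k,j}\le\Lambda\,(1-C_{j'+k,j'})$$
whenever all four positions lie in it.

Thus $\Lambda$ measures how much the gap between the self-score and the score at a fixed distance varies along the sequence. Relativity is equivalent to $\Lambda=1$.

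We measure in-context learning by the *error* $e_i=1-\langle y_i,v\rangle$. By the Cauchy–Schwarz inequality,
$$e_m\ge e_m^*:=1-\|\mathbb E[v\mid x_{\le m}]\|.$$

Up to scale, the *anisotropic inputs* of Kim et al. are
$$x_i=\sqrt\alpha\,v+\sqrt{1-\alpha}\,\epsilon_i,\qquad 0<\alpha<1,\tag{1}$$
with $v,\epsilon_1,\epsilon_2,\dots$ independent and distributed as $\mathcal N(0,\mathbb I_d/d)$. For these inputs,
$$e_m^*=1-\sqrt{\alpha_m},\qquad \alpha_m=\frac{m}{m+\tau},\qquad \tau=\frac{1-\alpha}{\alpha}.$$

### 2.2 Relativity

Consider first the ideal learner $y_i\propto\mathbb E[v\mid x_{\le i}]$. The tower property gives $C_{ij}=(1-e_j^*)/(1-e_i^*)$ for $j\le i$. This is a query factor times a nondecreasing key factor, the same form that Kim et al. find. Our first theorem shows that any decoder that keeps learning must be uneven.

For $0<q<1$, write $\mathrm{Avg}_q f=(1-q)\sum_{k\ge0}q^kf_{m+k}$.

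**Theorem 1.** *Every causal representation satisfies the following, for every input distribution.*

*(a) If its unevenness on $[m,n]$ is $\Lambda$, then*
$$\frac1{n-m+1}\sum_{i=m}^ne_i\ \ge\ \frac{e_m}{4\Lambda}.$$

*(b) If its unevenness on $[m,\infty)$ is $\Lambda$, then for every $q$,*
$$\mathrm{Avg}_q\,e\ \ge\ \frac{e_m}{2\Lambda}.$$

*The constant in (a) is optimal, and (b) is asymptotically tight for every $\Lambda$. Both claims remain true for the inputs (1) with $e_m^*$ in place of $e_m$.*

The complete proof is in Appendix A.1.

*Proof Sketch.* Let $u$ be the average of the states. The mean gap from position $m$ is $1-\langle u,y_m\rangle$, and the mean gap between two independent positions is $1-\|u\|^2$. Unevenness lets us compare the two. Completing a square then gives
$$u=t\,y_m+(1-t)\,w,\qquad\|w\|\le1,$$
with $t=1/(4\Lambda)$ in (a) and $t=1/(2\Lambda)$ in (b). The average state therefore keeps a fraction $t$ of the error at position $m$. ∎

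For the inputs (1), $e_m^*\sim\tau/(2m)$. A decoder that is relative from position $m$ onward thus performs, on average, no better than an ideal learner with about $4m$ tokens, however long the context is. In the long run the figure is about $2m$.

The bound also applies to predictions.

**Proposition 1.** *Suppose the expected scores of a layer are relative on $[m,n]$ for every $W_Q$ and $W_K$, with or without RoPE. Then every linear readout $W$ satisfies*
$$\frac1{n-m+1}\sum_{i=m}^n\|Y_iW-v\|^2\ \ge\ \frac14\,\big\|v-\mathbb E[v\mid x_{\le m}]\big\|^2 .$$

The proof is in Appendix A.2. For the inputs (1), the excess squared loss in predicting the next embedding is $\alpha$ times the squared error in estimating $v$. This loss therefore has a floor that does not depend on $n$.

### 2.3 Attention Sinks

Theorem 1 leaves room for a relative decoder to halve its error. We next show that such a gain needs a lasting dependence on the first tokens. Define
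$$c=\|\mathbb E[y_m\mid v]\|,\qquad \sigma_i=\big\|\mathbb E[y_i\mid v,x_{\le m}]-\mathbb E[y_i\mid v]\big\|.$$
Here $c$ is the signal already present at position $m$, and $\sigma_i$ is the influence of the first $m$ tokens on position $i$.

**Proposition 2.** *(a) If the scores are relative on $[m,\infty)$ and $\omega=1-\mathrm{Avg}_q\,e$ exceeds $c$, then $\mathrm{Avg}_q\,\sigma\ge\omega(\omega-c)$.*

*(b) Let the tokens be independent given $v$. Let $y_i$ be computed by a fixed decoder whose queries, keys and values are bounded and whose position-wise maps are Lipschitz, uniformly in position. If each of its masks satisfies $\lim_{i\to\infty}\mathrm{Softmax}(B)_{ij}=0$ for every $j$, then $\sigma_i\to0$.*

The proof is in Appendix A.2. The mask condition in (b) covers the ordinary mask with or without RoPE, ALiBi, and sliding windows. If such a decoder is relative from position $m$, its long-run error is at least $1-c$.

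For the inputs (1) and a centered $y_m$, we have $1-c\ge e_m^*$, because the maximal correlation between $v$ and $x_{\le m}$ is $\sqrt{\alpha_m}$ (Gebelein, 1941). Such a decoder then does no better than an ideal learner with $m$ tokens.

### 2.4 Causal Mask

We now turn to the *parameter-free decoder* of Kim et al. It has the inputs (1), identity weights and no feed-forward network. As in their large-$d$ analysis, each inner product is replaced by its expectation, so $v,\epsilon_1,\epsilon_2,\dots$ are orthonormal. In units of $\sqrt d$, layer $l$ is
$$y_i^{(l)}=\frac{h_i^{(l-1)}}{\|h_i^{(l-1)}\|},\qquad A^{(l)}=\mathrm{Softmax}\big(\sqrt d\,C^{(l)}+B^{(l)}\big),\qquad h_i^{(l)}=\gamma h_i^{(l-1)}+\sum_{j\le i}A^{(l)}_{ij}y_j^{(l)}.$$
Here $h_i^{(0)}=x_i/\sqrt{d(1-\alpha)}$, and $\gamma\in\{0,1\}$ switches the residual connection off or on.

At any depth and for any masks, $y_i=\sum_{j\le i}M_{ij}x_j$ with $M_{ij}\ge0$. The matrix $M$ is the cumulative attention, including the LayerNorm factors.

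**Definition 2.** Token $j$ is a *sink* if $\limsup_n\frac1n\sum_{i\le n}M_{ij}>0$.

The following family will describe the relative solutions. Let $z$ be the normalized mean of $x_1,\dots,x_m$, and write $\langle z,v\rangle=\sqrt{\alpha_m}=\cos\phi_0$. For a level $a=\cos^2\phi$ with $0<\phi\le\phi_0$, set
$$\rho=\frac{ma-\alpha_m}{ma+\alpha_m},\qquad s=\frac{\cos\phi\,\sin(\phi_0-\phi)}{\sin\phi_0},\qquad b=\frac{\cos\phi\,\sin\phi}{\sqrt\alpha\,\sin\phi_0}.$$
For $i\le m$, let $y_i^{[a]}$ be the normalized mean of $x_1,\dots,x_i$. For $i>m$, let
$$y_i^{[a]}=\rho\,y_{i-1}^{[a]}+(1-\rho)(s\,z+b\,x_i).\tag{2}$$
This is ALiBi with slope $\log(1/\rho)$, together with a sink on the first $m$ tokens.

**Theorem 2.** *Consider any layer of a parameter-free decoder with arbitrary masks. Suppose its scores are relative at all positions and no token after the $k$-th is a sink. Then either $M_{ij}=0$ for all $j>k$, or there are constants $\pi_1,\dots,\pi_k$, $b_0>0$ and $s_1,\dots,s_k\ge0$ such that*
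$$y_i=\sum_{t=1}^k\pi_t\,y_{i-t}+b_0x_i+\sum_{j=1}^ks_jx_j\qquad(i>k).\tag{3}$$
*In particular:*

*(a) If there is no sink, then $y_i=x_i$ for all $i$.*

*(b) If no token other than the first is a sink, then either $y_i=x_1$ for all $i$, or $y=y^{[a]}$ with $m=1$ and some $a\in[\alpha,1)$.*

The complete proof is in Appendix A.3.

*Proof Sketch.* Relativity splits $y_i$ into a constant vector and an orthogonal stationary sequence. Beyond the sinks, the error in predicting this sequence from its past must be a multiple of the newest noise vector. Attention can only add that noise together with a fixed amount of $v$. This fixes the ratio between the norm of the prediction error and the sum of its coefficients. A nonzero partial autocorrelation would change the ratio, so all of them vanish beyond lag $k$. ∎

By (3), the weights outside the sink columns depend only on $i-j$, with generating function $b_0/(1-\sum_t\pi_t\zeta^t)$. A profile with $r$ distinct exponential modes therefore needs $k\ge r$. A finite window that mixes two or more tokens cannot be repaired by any finite set of sinks.

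Conversely, the family (2) can be maintained through any number of layers.

**Theorem 3.** *Let $\gamma=0$, $m\ge1$ and $\alpha_m<a_1<\dots<a_L<1$. There are explicit masks, independent of the sequence length, with the following properties for every $l\le L$.*

*(a) We have $y^{(l+1)}=y^{[a_l]}$ and*
$$C^{(l+1)}_{ij}=a_l+(1-a_l)\rho_l^{\,i-j}\qquad(i\ge j\ge m).$$
*On $[m,\infty)$, these scores are relative and strictly increasing in the key index.*

*(b) Within each row, $A^{(l)}_{ij}\propto\rho_l^{\,i-j}$ for $m<j<i$. The total weight on the first $m$ tokens is bounded away from zero.*

*(c) If $a_L=(1+\sqrt{\alpha_m})/2$, then for $i\ge m$ the output $y^{(L+1)}$ has error*
$$e_i=\tfrac12\big(1+\rho_L^{\,i-m}\big)\,e_m^*,$$
*so it attains Theorem 1(b) as $q\to1$. For $m=1$, it is the only output of a parameter-free decoder that is relative at all positions and has $e_i\to e_1^*/2$.*

The proof is in Appendix A.4. As in He et al. (2023), the main step is to show that the triangular map between consecutive layers is nonnegative. Their exponential family is the limit $m=1$, $\alpha\to0$ with $a/\alpha$ fixed, in which $s\to0$.

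### 2.5 Residual Connection

Theorems 1 and 2 already allow residual connections. In Theorem 3, a residual connection only limits how far one layer can move the level.

**Proposition 3.** *There is a constant $K$, depending on $\alpha$, $m$ and $a_L$, such that Theorem 3 holds with $\gamma=1$ whenever $d\ge K$ and $a_l-a_{l-1}\le1/(Kl)$ for $2\le l\le L$.*

The proof is in Appendix A.4. Since $\sum1/l$ diverges, any two levels can be joined by finitely many layers.

## 3 Numerical Analysis

We illustrate the results by evaluating the closed forms for one layer with $\alpha=1/4$ and $m=1$. The optimal level is $a=3/4$, and (2) becomes
$$y_i=\tfrac12y_{i-1}+\tfrac14x_1+\tfrac12x_i .$$
The attention rows for queries 2, 3 and 4 are $(3,2)/5$, $(5,2,4)/11$ and $(9,2,4,8)/23$. Direct computation gives $C_{21}=C_{32}=7/8$ and $C_{31}=13/16$, as Theorem 3 predicts.

The table compares four attention patterns, with limits taken as $i\to\infty$. Relativity requires the first two numerical columns to agree, and likewise the next two.

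| Attention | $C_{21}$ | $\lim C_{i+1,i}$ | $\lim C_{i+1,1}$ | $\lim C_{2i,i}$ | $\lim A_{i1}$ | $\lim e_i$ |
|---|---|---|---|---|---|---|
| Self only | 0.250 | 0.250 | 0.250 | 0.250 | 0 | 0.500 |
| Uniform | 0.791 | 1.000 | 0.500 | 1.000 | 0 | 0 |
| ALiBi, $\rho=1/2$ | 0.612 | 0.750 | 0.354 | 0.500 | 0 | 0.293 |
| ALiBi with sink | 0.875 | 0.875 | 0.750 | 0.750 | 1/3 | 0.250 |

Uniform attention learns $v$ completely but is not relative. ALiBi alone is not relative either. Averaging and renormalizing pull later tokens toward $v$, while the first token cannot move, so later tokens resemble one another more than they resemble it. The sink corrects this by tilting their shared direction toward the first token. The resulting error is half that of self-only attention, which is the least that Theorem 1 allows.

## 4 Conclusion

The unevenness identified by Kim et al. is necessary for learning from a long context. Reducing the average error by a factor $G$ requires unevenness at least $G/4$, whatever the architecture. In their model, the mask can remove the unevenness at every layer while keeping the recency bias, but only by creating attention sinks. If the first token is the only sink, the remaining cumulative attention must follow ALiBi.

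A method that keeps representations relative beyond a given position therefore also limits how much context they can use. Methods that aim to use the whole context must allow some dependence on absolute position.

## Limitations

Theorem 1 concerns a latent variable that is fixed along the sequence. It constrains the representation in which unevenness is measured, so one relative head does not restrict other subspaces.

Theorems 2 and 3 omit feed-forward networks and learned weights. They also neglect finite-width fluctuations of the scores, which are of order one at the scale $\sqrt d$. If that scale is replaced by a constant, the model is the exact $d\to\infty$ limit and the proofs are unchanged. For $k\ge2$ sinks, we give the necessary form (3) but do not determine which coefficients occur.

We train no models and do not claim that the sinks of trained models arise for this reason.

## A Proofs

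### A.1 Proof of Theorem 1

Assume $\Lambda<\infty$. Put
$$D_{ij}=1-C_{ij}=\tfrac12\|y_i-y_j\|^2,\qquad g(k)=\sup_jD_{j+k,j},$$
where the supremum is over pairs in the interval. Then $g(0)=0$, and $\sqrt g$ is subadditive by the triangle inequality.

Let $I,J$ be independent random positions. In case (a) they are uniform on $[m,n]$. In case (b) they equal $m+k$ with probability $(1-q)q^k$. Write $\mathsf E$ for expectation over these positions.

**Lemma 1.** *We have $\mathsf E\,g(I-m)\le\nu\,\mathsf E\,g(|I-J|)$, with $\nu=2$ in case (a) and $\nu=1$ in case (b).*

*Proof.* In case (b), for $k\ge1$,
$$\Pr(|I-J|=k)=\frac2{1+q}(1-q)q^k\ \ge\ \Pr(I-m=k).$$

In case (a), let $N=n-m+1$. We may assume $N\ge2$. Define
$$G(k)=\sum_{j<k}(k-j)g(j),\qquad F(k)=\frac{k^2(k^2-1)}{12}.$$
Their central second differences at $k$ are $g(k)$ and $k^2$. For $0<j<k<N$, subadditivity and Cauchy–Schwarz give
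$$\frac{j(k-j)}k\,g(k)\le(k-j)g(j)+j\,g(k-j).$$
Summing over $j$ gives $\frac{k^2-1}6g(k)\le2G(k)$, that is, $F(k)g(k)\le k^2G(k)$. This also holds for $k=1$.

Let $H(k)=G(k+1)F(k)-G(k)F(k+1)$. Then $H(0)=0$ and
$$H(k)-H(k-1)=F(k)g(k)-k^2G(k)\le0 .$$
Hence $H(N-1)\le0$, and
$$\sum_{k<N}g(k)=G(N)-G(N-1)\le\Big(1-\frac{F(N-1)}{F(N)}\Big)G(N)=\frac{4N-2}{N(N+1)}G(N)\le\frac4NG(N).$$
Divide by $N$ and use $\mathsf E\,g(|I-J|)=2G(N)/N^2$. ∎

**The bounds.** Let $u=\mathsf E\,y_I$. We have $D_{Im}\le g(I-m)$ and $g(|I-J|)\le\Lambda D_{IJ}$, so Lemma 1 gives
$$1-\langle u,y_m\rangle\le\nu\Lambda\,(1-\|u\|^2).\tag{4}$$
Let $t=1/(2\nu\Lambda)$. Multiplying (4) by $2t$ and rearranging gives $\|u-ty_m\|^2\le(1-t)^2$. Therefore
$$1-\mathsf E\,e_I=\langle u,v\rangle\le t(1-e_m)+(1-t)=1-t\,e_m .$$
This proves (a) and (b). The limit $q\to1$ of (b) with $\Lambda=1$ is a form of the inequality of Buzano (1974).

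**Sharpness.** Take the inputs (1) and let $m\to\infty$. The vectors $\eta_j=x_j/\sqrt\alpha-v$ are orthogonal to each other and to $v$, and $\|\eta_j\|^2=\tau$. Let $r_0=\frac1m\sum_{j\le m}\eta_j$ and $R=\|r_0\|^2=\tau/m$.

Suppose $r_k$ is a combination of $\eta_1,\dots,\eta_{m+k}$ whose coefficients sum to one. Then $y_{m+k}=(v+r_k)/\|v+r_k\|$ is causal, and $e_m=e_m^*$. If all $\|r_k\|^2=O(R)$, then uniformly in $j$ and $k$,
$$2D_{m+j,m+k}=(1+O(R))\|r_j-r_k\|^2,\qquad 2e_{m+k}=(1+O(R))\|r_k\|^2 .\tag{5}$$
To see this, apply the identity
$$\Big\|\frac f{\|f\|}-\frac{f'}{\|f'\|}\Big\|^2=\frac{\|f-f'\|^2-(\|f\|-\|f'\|)^2}{\|f\|\,\|f'\|}$$
to $f=v+r$ and $f'=v+r'$, and use $\big|\|f\|-\|f'\|\big|\le\max(\|r\|,\|r'\|)\,\|r-r'\|$.

For (a), take $N=m^2$, $\delta=3/(2N)$ and
$$r_k=(1-\delta k)\,r_0+\delta\sum_{j=1}^k\eta_{m+j}\qquad(0\le k<N).$$
The distance $\|r_j-r_k\|$ depends only on $|j-k|$, so $\Lambda\to1$ by (5). The mean of $\|r_k\|^2/R$ tends to $\int_0^1(1-\frac32x)^2dx=\frac14$. The mean error is therefore $(\frac14+o(1))e_m^*$.

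For (b), fix $\lambda\ge1$ and set $t=1/(2\lambda)$ and $V=R/(2\lambda-1)$. Choose $\rho$ with $\tau(1-\rho)/(1+\rho)=V$, and define
$$w_0=r_0,\qquad w_k=\rho w_{k-1}+(1-\rho)\eta_{m+k},\qquad r_k=t\,r_0+(1-t)w_k .$$
Then $\|w_j\|^2=V+(R-V)\rho^{2j}$, and
$$\|w_{j+k}-w_j\|^2=(1-\rho^k)\big[2V+(1-\rho^k)(R-V)\rho^{2j}\big].$$
The bracket lies between $2V$ and $R+V=2\lambda V$, so $\Lambda\le(1+o(1))\lambda$. Moreover,
$$\lim_k\|r_k\|^2=t^2R+(1-t)^2V=tR .$$
By (5), $\lim_{q\to1}\mathrm{Avg}_q\,e=(1+o(1))\,e_m^*/(2\lambda)$. ∎

### A.2 Proof of Propositions 1 and 2

**Proposition 1.** Take $W_Q=W_K=W$. With RoPE, for each fixed distance, absorb the inverse of its rotation into $W_K$. It follows that $\langle Y_iW,Y_jW\rangle$ depends only on $i-j$. In particular, $\|Y_iW\|$ is a constant $r$.

The case $r=0$ is immediate. Otherwise, apply Theorem 1(a) to $y_i=Y_iW/r$, which has $\Lambda=1$. With $\chi=\|\mathbb E[v\mid x_{\le m}]\|\le1$, the mean of $\langle y_i,v\rangle$ is at most $(3+\chi)/4$. The mean squared error is then at least
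$$1-2r\,\frac{3+\chi}4+r^2\ \ge\ \frac{(1-\chi)(7+\chi)}{16}\ \ge\ \frac{1-\chi^2}4 .$$
Finally, $1-\chi^2=\|v-\mathbb E[v\mid x_{\le m}]\|^2$. ∎

**Proposition 2(a).** Let $u=\mathrm{Avg}_q\,y$, $u_0=\mathbb E[u\mid v]$ and $u_1=\mathbb E[u\mid v,x_{\le m}]-u_0$. Inequality (4) with $\nu=\Lambda=1$ gives $\|u\|^2\le\langle u,y_m\rangle$. Since $y_m$ is a function of $x_{\le m}$,
$$\|u_0\|^2\le\|u\|^2\le\langle u_0+u_1,y_m\rangle\le c\,\|u_0\|+\|u_1\| .$$
Now $\|u_0\|\ge\langle u,v\rangle=\omega>c$, so
$$\mathrm{Avg}_q\,\sigma\ge\|u_1\|\ge\|u_0\|(\|u_0\|-c)\ge\omega(\omega-c).\qquad∎$$

**Proposition 2(b).** At a given layer, consider the Euclidean change in state $i$ when the first $m$ tokens are replaced. Let $\delta_i$ be its supremum over inputs, truncated at 1. At the input, $\delta_i=0$ for $i>m$.

Fix a head and interpolate linearly between the two sets of scores and values. The output $o_i=\sum_jA_{ij}V_j$ has derivative
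$$\sum_jA_{ij}\big[\dot V_j+\dot S_{ij}(V_j-o_i)\big].$$
Bounded scores give $A_{ij}=O(\mathrm{Softmax}(B)_{ij})$. The Lipschitz assumption gives $\dot V_j=O(\delta_j)$ and $\dot S_{ij}=O(\delta_i+\delta_j)$. The output therefore changes by
$$O\Big(\delta_i+\sum_j\mathrm{Softmax}(B)_{ij}\,\delta_j\Big).$$
If $\delta_j\to0$, this tends to zero, because each fixed column has vanishing weight. By induction, $\delta_i\to0$ in every layer, and also for $y_i$.

Resample the first $m$ tokens given $v$, and let $y_i'$ be the new state. By conditional independence, $\sigma_i=\|\mathbb E[y_i-y_i'\mid v,x_{\le m}]\|$. This is at most $\delta_i$ once $\delta_i<1$. ∎

### A.3 Proof of Theorem 2

We first record the geometry of the family (2).

**Lemma 2.** *The vector $u_a=sz+b\sqrt\alpha\,v$ is the orthogonal projection of $z$ on the ray that makes angle $\phi$ with $z$ and angle $\phi_0-\phi$ with $v$. Moreover,*
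$$(1-\rho)^2b^2(1-\alpha)=(1-\rho^2)(1-a),\tag{6}$$
*and $\langle y_i^{[a]},y_j^{[a]}\rangle=a+(1-a)\rho^{\,i-j}$ for $i\ge j\ge m$.*

*Proof.* The unit vector on that ray is $\big(\sin(\phi_0-\phi)\,z+\sin\phi\;v\big)/\sin\phi_0$, and $u_a$ is $\cos\phi$ times this vector. Hence $\|u_a\|^2=a$, $z-u_a\perp u_a$ and $\|z-u_a\|^2=1-a$.

Since $\tau/(1-\alpha_m)=m/\alpha_m$,
$$b^2(1-\alpha)=(1-a)\frac{ma}{\alpha_m}=(1-a)\frac{1+\rho}{1-\rho},$$
which is (6).

Put $\xi_i=y_i^{[a]}-u_a$. For $i>m$, equation (2) reads
$$\xi_i=\rho\,\xi_{i-1}+(1-\rho)b\sqrt{1-\alpha}\;\epsilon_i .\tag{7}$$
The vector $\epsilon_i$ is orthogonal to $u_a$ and to $\xi_m,\dots,\xi_{i-1}$. By (6) and induction, $\xi_i\perp u_a$ and $\langle\xi_i,\xi_j\rangle=(1-a)\rho^{\,i-j}$. ∎

For the rest of the proof, let
$$\mathcal X_n=\mathrm{span}(x_1,\dots,x_n),\qquad \mathcal E_n=\mathrm{span}(v,\epsilon_1,\dots,\epsilon_n).$$
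The vectors $v,x_1,x_2,\dots$ are linearly independent.

**Step 1: the constant part.** By relativity, $y_i\mapsto y_{i+1}$ extends to a linear isometry $U$ of the closed span of the $y_i$. The mean ergodic theorem (Riesz and Sz.-Nagy, 1955) states that $\frac1n\sum_{i<n}U^iy_1$ converges in norm to the orthogonal projection $u$ of $y_1$ on the fixed space of $U$. Hence $\langle u,y_i\rangle=\|u\|^2$ for all $i$. The vectors $\xi_i=y_i-u$ satisfy $\xi_i\perp u$ and $U\xi_i=\xi_{i+1}$.

Since $\|y_i\|=1$, the row sums of $M$ are at least 1. So $\langle u,v\rangle\ge\sqrt\alpha$, and $u\ne0$.

Taking inner products with $\epsilon_j$ shows that the column means $\bar M_j=\lim_n\frac1n\sum_{i\le n}M_{ij}$ exist. They vanish for $j>k$ by assumption. Therefore
$$u=\beta v+\sum_{j\le k}\bar M_jx_j,\qquad \beta=\sqrt\alpha\,\lim_n\frac1n\sum_{i\le n}\sum_{j>k}M_{ij}\ \ge0 .$$

We will use the following fact twice. If a term of a $U$-orbit lies in the span of its predecessors, then that span is $U$-invariant and contains the whole orbit.

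**Step 2: the case $\beta=0$.** Here $k\ge1$, and $\xi_1,\dots,\xi_k$ lie in the orthogonal complement of $u$ in $\mathcal X_k$. This complement has dimension $k-1$, so they are linearly dependent. Thus all $\xi_i$, and all $y_i$, lie in $\mathcal X_k$. This is the first alternative of the theorem.

**Step 3: prediction errors.** Let $\beta>0$, so that $u$ lies in no $\mathcal X_n$. The $y_i$ are linearly independent, since otherwise all of them, and hence $u$, would lie in some $\mathcal X_n$. It follows that $M_{ii}>0$ and that the $\xi_i$ are linearly independent.

Let
$$f_n=\xi_{n+1}-\sum_{t=1}^n\pi_{n,t}\,\xi_{n+1-t}$$
be the component of $\xi_{n+1}$ orthogonal to $\xi_1,\dots,\xi_n$. Let $p_n=1-\sum_t\pi_{n,t}$ be the sum of its coefficients.

For $n\ge k$, we have $u\in\mathcal E_n$. By counting dimensions, $\xi_1,\dots,\xi_n$ form a basis of the orthogonal complement of $u$ in $\mathcal E_n$. Also, $\xi_{n+1}$ is a vector of that complement plus a positive multiple of $\epsilon_{n+1}$. Hence
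$$f_n=\|f_n\|\,\epsilon_{n+1}\ne0\qquad(n\ge k).\tag{8}$$
Compare the coefficients of $v$ in (8), in the basis $v,x_1,x_2,\dots$. Each $\xi_i$ has coefficient $-\beta$, and $\epsilon_{n+1}$ has coefficient $-1/\sqrt\tau$. So
$$\|f_n\|=\beta\sqrt\tau\;p_n\qquad(n\ge k).\tag{9}$$

**Step 4: the order is at most $k$.** We use the Durbin–Levinson step (Brockwell and Davis, 1991). The Gram matrix of the $\xi_i$ is symmetric Toeplitz. Therefore $Uf_n$ and the backward error $\tilde f_n=\xi_1-\sum_t\pi_{n,t}\xi_{1+t}$ are both orthogonal to $\xi_2,\dots,\xi_{n+1}$, and both have norm $\|f_n\|$.

With $\theta=\langle Uf_n,\tilde f_n\rangle/\|f_n\|^2$, it follows that
$$f_{n+1}=Uf_n-\theta\tilde f_n,\qquad p_{n+1}=(1-\theta)p_n,\qquad\|f_{n+1}\|^2=(1-\theta^2)\|f_n\|^2 .$$
For $n\ge k$, equation (9) gives $(1-\theta)^2=1-\theta^2$. Since $f_{n+1}\ne0$, this forces $\theta=0$.

Thus $f_{n+1}=Uf_n$ for all $n\ge k$. Write $\pi_t=\pi_{k,t}$. By (8) and (9), for $i>k$,
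$$y_i-\sum_{t\le k}\pi_ty_{i-t}=p_k\big(u+\beta\sqrt\tau\,\epsilon_i\big)=p_k\Big(\frac\beta{\sqrt\alpha}\,x_i+\sum_{j\le k}\bar M_jx_j\Big).\tag{10}$$
Since $p_k>0$ by (9), this is (3).

**Step 5: at most one sink.** For $k=0$, equation (3) reads $y_i=b_0x_i$, and unit norms give $b_0=1$.

For $k=1$, we have $y_1=x_1=z$. If $\beta=0$, Step 2 gives $y_i=x_1$ for all $i$. If $\beta>0$, then $u$ lies in the cone spanned by $z$ and $v$, at an angle $\phi\in(0,\phi_0]$ from $z$. The identity $\langle u,z\rangle=\|u\|^2$ shows that $u=u_a$ with $a=\cos^2\phi$. So (10) is (2) with $\pi_1$ in place of $\rho$.

The equality $\|\xi_2\|^2=\|\xi_1\|^2=1-a$ shows that $\pi_1$ satisfies (6). Since $\pi_1=1-p_1\ne1$, equation (6) determines it, and $\pi_1=\rho$. ∎

### A.4 Proof of Theorem 3 and Proposition 3

**Realizing a nonnegative map.** Suppose a layer receives states $y_j$ with scores $C$, and the desired unit outputs are $y_i'=\sum_{j\le i}T_{ij}y_j$ with $T\ge0$. Let $P$ be $T$ with its rows normalized to sum to one. For $\gamma=0$, the mask
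$$B_{ij}=\log P_{ij}-\sqrt d\;C_{ij}\tag{11}$$
gives $A=P$, and LayerNorm then returns $y_i'$. It therefore suffices to find $T$ for each layer.

**The first layer.** Rows $i\le m$ are uniform. For $i>m$, unrolling (2) gives
$$y_i^{[a]}=\big[\rho^{\,i-m}+s(1-\rho^{\,i-m})\big]z+(1-\rho)b\sum_{j=m+1}^i\rho^{\,i-j}x_j .\tag{12}$$
For $a>\alpha_m$, we have $s>0$ and $0<\rho<1$, so all these coefficients are positive.

**Later layers.** Let $a<a'$, and use primes for the quantities at level $a'$. Rows $i\le m$ attend only to themselves. Put
$$\kappa=\frac{(1-\rho')b'}{(1-\rho)b},\qquad\mu=s'-\frac{s\,b'}b .$$
Eliminating $x_i$ between the two recurrences (2) gives
$$y_i'-\kappa y_i=\rho'(y_{i-1}'-\kappa y_{i-1})+\kappa(\rho'-\rho)y_{i-1}+(1-\rho')\mu z .$$
Since $y_m=y_m'=z$, for $i>m$,
$$y_i'=\kappa y_i+\kappa(\rho'-\rho)\sum_{j=m}^{i-1}(\rho')^{i-1-j}y_j+\Big[(1-\kappa)(\rho')^{i-m}+\mu\big(1-(\rho')^{i-m}\big)\Big]y_m .\tag{13}$$
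All coefficients in (13) are positive, for three reasons:

- The formula for $\rho$ gives $\rho'>\rho$.
- The right side of (6) is strictly decreasing in $a$, so $0<\kappa<1$.
- The ratio $s/b=\sqrt\alpha\,\sin(\phi_0-\phi)/\sin\phi$ is strictly increasing in $a$, so $\mu>0$.

Together with Lemma 2, this proves (a). In (12) and (13), the row sums are bounded and the bracketed coefficients are bounded away from zero. The coefficients for $m<j<i$ are geometric in $i-j$. This proves (b).

**Optimality and uniqueness.** The level $a=(1+\sqrt{\alpha_m})/2$ corresponds to $\phi=\phi_0/2$, so $u_a=(z+v)/2$. By (7),
$$\langle y_i,v\rangle=\langle u_a,v\rangle+\rho^{\,i-m}\langle z-u_a,v\rangle=1-\tfrac12(1+\rho^{\,i-m})\,e_m^* .$$

Now let $m=1$, and let $y$ be any output that is relative at all positions and has $e_i\to e_1^*/2$. Its constant part $u$ from Appendix A.3 satisfies $\langle u,x_1\rangle=\|u\|^2$, that is, $\|u-x_1/2\|=1/2$. The limiting error gives $\langle u-x_1/2,v\rangle=1/2$. Equality in Cauchy–Schwarz forces $u=(x_1+v)/2$.

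The first token is therefore the only sink. Theorem 2(b) gives $y=y^{[a]}$ with $a=\|u\|^2=(1+\sqrt\alpha)/2$, which proves (c).

**Residual connections.** Let $\gamma=1$ and $r_i=\|h_i^{(l-1)}\|$. In (11), replace $P$ by
$$A_{ij}=(1+r_i)P_{ij}-r_i\mathbf 1_{i=j}.$$
The rows of $A$ sum to one, and $h_i^{(l)}=(1+r_i)\sum_jP_{ij}y_j$, so the normalized output is unchanged. The matrix $A$ is nonnegative exactly when
$$r_i\sum_{j<i}T_{ij}\le T_{ii}\qquad\text{for all }i.\tag{14}$$

In the first layer, $\sum_{j<i}T_{ij}/T_{ii}$ is bounded uniformly over $i$ and over $a_1\in[\alpha_m,a_L]$. Since $r_i=(d(1-\alpha))^{-1/2}$ there, both (14) and $r_i\le1$ hold for large $d$.

Each layer adds a vector of norm at most one, so $r_i\le l$ in layer $l$. By (13),
$$\frac{\sum_{j<i}T_{ij}}{T_{ii}}\le\frac{\rho'-\rho}{1-\rho'}+\frac{1-\kappa+\mu}{\kappa}.$$
The right side is smooth in $(a,a')\in[\alpha_m,a_L]^2$ and vanishes when $a=a'$. It is therefore at most $K(a'-a)$ for some constant $K$. Hence (14) holds whenever $a_l-a_{l-1}\le1/(Kl)$.

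Passing from $P$ to $A$ multiplies the off-diagonal entries of row $i$ by the common factor $1+r_i\ge1$, so property (b) is preserved. ∎
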